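# x-linear quadratizations of symmetric Boolean functions: nearly tight bounds on the number of auxiliary variables

Claude

*Autonomous unpublished manuscript*

## Abstract

A quadratization is $x$-linear if it never multiplies two original variables. Boros, Crama and Rodríguez-Heck introduced this notion and observed that it can always be achieved by copying all $n$ variables. We ask when fewer auxiliary variables suffice. For a nonconstant symmetric function with values in $\{0,1\}$ and $2^H$ zeros, we prove that the minimum number is at least $H-O(\log H)$ and at most $H(\log H)^{O(1)}$, for $H\ge 2$. The positive monomial needs exactly $n-1$ auxiliary variables, and every exact $k$-out-of-$n$ function needs $n\pm2$. In contrast, the constraint that at most $k$, or exactly $k$, variables equal one can be enforced with $k(\log n)^{O(1)}$ auxiliary variables and $n(\log n)^{O(1)}$ quadratic terms. For fixed $\varepsilon>0$ and $k\le n^{1-\varepsilon}$, it can also be enforced with $O(kn^\varepsilon)$ auxiliary variables and $O(n)$ quadratic terms. The dependence on $k$ is necessary even without $x$-linearity: for $k\le n/2$, any penalty for these constraints with at most $2k-3$ auxiliary variables has at least $n^2/(4k)-n/2$ quadratic terms.

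## Introduction

A standard way to minimize a pseudo-Boolean function $f:\{0,1\}^n\to\mathbb R$ is to rewrite it as a quadratic function of more variables. Symmetric functions, which depend only on the weight $X=\sum_{j=1}^n x_j$, admit very compact reformulations of this kind. The usual ones contain the square of $X$, and so they couple every pair of original variables. We study reformulations that couple none.

**Definition 1.** *A* quadratization *of $f$ with $m$ auxiliary variables is a quadratic polynomial $g(x,y)$ such that $f(x)=\min_{y\in\{0,1\}^m}g(x,y)$ for all $x\in\{0,1\}^n$. The polynomial $g$ is* $x$-linear *if it has no term $x_ix_j$. We write $\lambda(f)$ for the least $m$ in an $x$-linear quadratization of $f$.*

Adding an $x$-linear polynomial to a model creates no new interaction among the variables of the model. The same property is desirable when a constraint is moved into the objective.

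**Definition 2.** *Let $R\subseteq\{0,\dots,n\}$. A quadratic polynomial $g(x,y)$ is a* penalty *for $X\in R$ if $\min_y g(x,y)$ equals $0$ when $X\in R$ and is at least $1$ otherwise.*

Logarithms are in base 2. We write $\tilde O(T)$ for a quantity bounded by $CT\log^C(2T)$, where $C$ is an absolute constant.

Our main result (Theorem 5) is that the number of zeros nearly determines $\lambda$. If $f$ is symmetric, nonconstant and $\{0,1\}$-valued, and $H=\log|f^{-1}(0)|$, then

$$H-\log(2H+2)\ \le\ \lambda(f)\ \le\ \tilde O(H+1).\tag{1}$$

Most of the work is in the upper bound, which comes from a new penalty for cardinality constraints (Theorem 1). The lower bounds also apply to penalties that are not $x$-linear, where they limit sparsity (Theorem 3). The constructions are asymptotic. They have large constants, and their hash functions are obtained by a probabilistic argument.

## Literature review

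Anthony et al. (2016; 2017) developed the general theory of quadratizations, including those with no product of two *auxiliary* variables. Boros, Crama, and Rodríguez-Heck (2018; 2020) showed that $O(\sqrt n)$ auxiliary variables suffice for all symmetric functions and $O(\log n)$ for exact $k$-out-of-$n$ functions. They also showed that the optimum for the positive monomial is $\lceil\log n\rceil-1$.

Their 2018 paper defines $x$-linearity as a tool for a lower bound. It proves that an $x$-linear quadratization of a nonconcave symmetric function cannot be symmetric in $x$. It also notes that replacing each $x_j$ by a copy makes any quadratization $x$-linear, which gives $\lambda(f)\le n+O(\sqrt n)$ for symmetric $f$. We know of no earlier study of $\lambda$ itself.

Sparse penalties for cardinality constraints have been studied separately. Suda, Naito, and Hasegawa (2026) use switching networks to obtain $O(n\log n)$ quadratic terms, and $O(n)$ when $k=1$. Adder circuits in the style of Warners (1998) give $O(n)$ terms. Both use at least of order $n$ auxiliary variables.

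Fewer variables are used by SAT encodings in which each $x_j$ implies some auxiliary literals (Frisch et al. 2005; Chen 2010; Frisch and Giannaros 2010). These translate into $x$-linear penalties and work well for fixed $k$. Remark 1 shows that all penalties of that form need $\Omega(\min\{n,k^2\})$ variables, a barrier that Theorem 1 passes. Krapivin, Przybocki, and Subercaseaux (2026) use hashing to reduce the number of clauses, without restricting the encoding to be quadratic.

We borrow several ideas.

- Our filters are a circuit version of the efficiently decodable list-disjunct matrices of group testing (Indyk, Ngo, and Rudra 2010).
- Recursive halving appears in (Ngo, Porat, and Rudra 2011). Decoding by prefixes and fast batch evaluation of hash functions appear in (Cheraghchi and Nakos 2020). The decoding time $O(k\log^2(n/k))$ obtained there is too large for (1) when $k$ is small, so we give our own construction.
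- Storing a set by majority vote on an expander is an idea of Buhrman et al. (2002). We use the votes as a sign certificate, as in the connection between sparse recovery and neighborly polytopes (Donoho and Tanner 2005).
- Friedl et al. (2026) use sorting networks inside penalties, and also a fooling-set argument related to Lemma 5.

## x-linear penalties for cardinality constraints

**Theorem 1.** *Let $1\le k\le n/2$ and $R\subseteq\{0,\dots,k\}$. The constraint $X\in R$ has $x$-linear penalties with*

1. *$\tilde O(k\log n)$ auxiliary variables and $n(\log n)^{O(1)}$ quadratic terms;*
2. *$O(kn^\varepsilon)$ auxiliary variables and $O(n+kn^\varepsilon)$ quadratic terms, for any fixed $0<\varepsilon\le1$.*

For $X\le1$ there is a simple solution, the binary encoding of Frisch et al. (2005). Choose distinct words $c_1,\dots,c_n$ of $\lceil\log n\rceil$ bits and take

$$g(x,y)=\sum_j x_j\,\mathrm{dist}(y,c_j),\tag{2}$$

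where the Hamming distance $\mathrm{dist}(y,c_j)$ is affine in $y$. The direct generalization of (2) is too expensive.

**Remark 1.** Let $1\le k<n$, and let $\sum_j a_j(y)x_j+\phi(y)$ be an $x$-linear penalty for $X\le k$ in which every $a_j$ is nonnegative on $\{0,1\}^m$. Note that $\phi=g(0,\cdot)\ge0$. Each $a_j$ vanishes somewhere, so it is a positive combination of a set $N_j$ of literals.

No $N_j$ is contained in the union of $k$ others. Otherwise, a vector $y$ that gives value zero to those $k$ ones would also give value zero to $k+1$ ones. By Bassalygo's bound (D'yachkov and Rykov 1982), a family of $n$ sets with this property needs at least $\min\{n,\binom{k+2}2\}$ points. Hence $2m\ge\min\{n,\binom{k+2}2\}$.

We must therefore let the coefficients of the $x_j$ be negative, and compensate for them exactly. We do so in two stages. Nonnegative coefficients first confine the ones of $x$ to a list of $4k$ candidates, which a small circuit computes from the auxiliary variables. Coefficients of both signs then select one subset of that list.

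Throughout this section, $K=4k$. Circuits have AND and NOT gates, and their size counts inputs, gates and outputs. A *list* has a fixed number of slots, each of which is blank or holds a word.

Sorting, deleting entries, counting multiplicities and answering a batch of table look-ups all have circuits of size $\tilde O(T)$, where $T$ is the total number of input and output bits. For sorting we use the network of Batcher (1968). For look-ups, we sort the queries together with the table entries by address, copy each entry to the queries that follow it, and sort back.

**Definition 3.** *A family of maps $h_1,\dots,h_\ell:\{0,1\}^t\to\{0,1\}^q$ is* decodable *if, for every nonempty $A\subseteq\{0,1\}^t$ with $|A|\le K$, there are maps $D_i:\{0,1\}^q\to A$ such that each $a\in A$ satisfies $D_i(h_i(a))=a$ for more than $3\ell/4$ indices $i$. Its* cost *is $\ell2^q$ plus the size of a circuit that evaluates all the $h_i$ at $K$ given words.*

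**Lemma 1.** *For all positive integers $t,b$ and $\ell\ge8(t+1)/b$, there is a decodable family on $\{0,1\}^t$ with $q=b+8+\lceil\log K\rceil$ and cost $\tilde O(k\ell2^b)$.*

*Proof.* Let $e=t+\ell q$ and regard words of length $t$ as elements of $GF(2^e)$. Choose a uniformly random polynomial $P$ of degree less than $K$ over this field. Let $h_i(a)$ be the $i$-th block of $q$ bits of $P(a)$.

Fix a set $A$ of $s\le K$ words, in some order. The $s\ell$ values $h_i(a)$, $a\in A$, are independent and uniform. Call $(a,i)$ a *repeat* if $h_i(a)=h_i(a')$ for an earlier $a'\in A$. Given the values exposed before it, a pair is a repeat with probability at most $K/2^q\le2^{-8-b}$. Hence there are at least $s\ell/8$ repeats with probability at most

$$2^{s\ell}\,2^{-(8+b)s\ell/8}=2^{-bs\ell/8}\le2^{-s(t+1)}.$$

There are at most $2^{st}$ sets of size $s$, and $\sum_{s=1}^K2^{-s}<1$. So we can fix $P$ such that every nonempty $A$ with $|A|\le K$ has fewer than $|A|\ell/8$ repeats.

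The number of pairs $(a,i)$ for which $a$ shares its value under $h_i$ with another element of $A$ is at most twice the number of repeats. Therefore some $a\in A$ shares its value for fewer than $\ell/4$ indices. Place this element last, remove it, and continue. In the resulting order, every element is separated from all earlier elements by more than $3\ell/4$ of the maps. Let $D_i(\alpha)$ be the first element with value $\alpha$ under $h_i$, or an arbitrary element if there is none. These maps satisfy Definition 3.

A polynomial of degree less than $K$ can be evaluated at $K$ points by a straight-line program with $\tilde O(K)$ ring operations. Arithmetic in $GF(2^e)$ has Boolean circuits of size $\tilde O(e)$ (Cantor and Kaltofen 1991; von zur Gathen and Gerhard 2013, Chapters 8–10). The cost is thus $\ell2^q+\tilde O(Ke)$, which is $\tilde O(k\ell2^b)$ since $t\le\ell b$. □

**Definition 4.** *A* filter *for $\{0,1\}^t$ consists of a circuit with input vector $u$, and of a set $N(a)$ of input positions for each $a\in\{0,1\}^t$. We say that $a$* passes *$u$ if $u_p=1$ for all $p\in N(a)$. The circuit either rejects $u$, or accepts it and outputs a list $\Lambda(u)$ of distinct words. We require:*

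- *(F1) if $u$ is accepted, then every word that passes $u$ belongs to $\Lambda(u)$;*
- *(F2) for every set $S$ of at most $k$ words, some accepted $u$ is passed by all words of $S$.*

*The* capacity *of the filter is the number of slots of $\Lambda$. Its* size *is the size of the circuit, and its* degree *is $\max_a|N(a)|$.*

The *trivial filter* has one input for each word. It accepts when at most $k$ inputs equal one, and lists the corresponding words. It has capacity $k$, degree $1$ and size $\tilde O(k+2^t)$.

The next lemma builds filters for longer words. Its purpose is to pair the candidates for two parts of a word without examining all $K^2$ pairs.

**Lemma 2.** *Suppose that we have:*

- *filters for $\{0,1\}^{t'}$ and $\{0,1\}^{t''}$ of capacity at most $K$, sizes $s',s''$ and degrees $d',d''$;*
- *decodable families $(h_i')_{i\le\ell}$ and $(h_i'')_{i\le\ell}$ on these two sets, with values of $q'$ and $q''$ bits and costs $c',c''$;*
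- *an* inner *filter for $\{0,1\}^{q'+q''}$ of capacity $K_0\le2k$, size $s_0$ and degree $d_0$.*

*Then $\{0,1\}^{t'+t''}$ has a filter of capacity $2K_0$, size $s'+s''+\ell s_0+\tilde O(c'+c'')$ and degree at most $d'+d''+\ell d_0$.*

*Proof.* Use the first two filters and $\ell$ copies of the inner filter, on disjoint inputs. Denote their lists by $\Lambda',\Lambda'',\Lambda_1,\dots,\Lambda_\ell$, and set

$$N(a',a'')=N'(a')\cup N''(a'')\cup\bigcup_{i=1}^{\ell}N_i\big(h_i'(a'),h_i''(a'')\big).$$

As further inputs, take tables $T_i':\{0,1\}^{q'}\to\{1,\dots,K\}$ and $T_i'':\{0,1\}^{q''}\to\{1,\dots,K\}$ of slot numbers. The circuit proceeds as follows.

1. It rejects unless all $\ell+2$ filters accept.
2. For each nonblank slot $\sigma$ of $\Lambda'$, holding a word $a'$, it checks that $T_i'(h_i'(a'))=\sigma$ for more than $3\ell/4$ indices $i$. It does the same for $\Lambda''$, and rejects if a check fails.
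3. For each $i$ and each $(\alpha',\alpha'')\in\Lambda_i$, it forms the record $(T_i'(\alpha'),T_i''(\alpha''))$.
4. For each pair of nonblank slots $(\sigma',\sigma'')$ that occurs in more than $\ell/2$ records, it outputs the concatenation of the words in these slots.

There are at most $\ell K_0$ records, so fewer than $2K_0$ words are output, and they are distinct. Steps 2–4 consist of one evaluation of each family, followed by sorting, counting and look-ups on $\tilde O(c'+c'')$ bits. This proves the bound on the size.

To prove (F1), let $(a',a'')$ pass an accepted input. Then $a'$ occupies a slot $\sigma'$ of $\Lambda'$, and $a''$ occupies a slot $\sigma''$ of $\Lambda''$. Moreover $(h_i'(a'),h_i''(a''))\in\Lambda_i$ for every $i$. By step 2, both tables return the correct slot for more than $\ell/2$ indices $i$. Each such index produces the record $(\sigma',\sigma'')$, so $(a',a'')$ is output.

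To prove (F2), let $|S|\le k$. The two projections of $S$, and its image under each pair $(h_i',h_i'')$, have at most $k$ elements. Choose the inputs of the $\ell+2$ filters by (F2) for these sets. The lists $\Lambda'$ and $\Lambda''$ have at most $K$ words each, so decodability provides tables that pass step 2. □

**Lemma 3.** *For all positive integers $t$ and $b$, the set $\{0,1\}^t$ has*

1. *a filter of capacity at most $2k$, size $\tilde O(k4^b\nu^2)$ and degree $O(\nu^2)$, where $\nu=\lceil t/b\rceil$;*
2. *a filter of capacity at most $4k$, size $\tilde O(kt)$ and degree $O(t\log(2t)\log^2(2k))$.*

*Proof.* For the first filter, use the trivial filter if $t\le b$. Otherwise apply Lemma 2 with $t'=t-b$, $t''=b$ and $\ell=\lceil8(t+1)/b\rceil=O(\nu)$.

On the first part, use the filter given by induction and the family of Lemma 1. On the second part, use the trivial filter and $\ell$ copies of the identity map, which form a decodable family. The inner filter is the trivial filter on $2^{q'+b}=O(k4^b)$ words, so $K_0=k$. This step adds $\tilde O(k4^b\nu)$ to the size and $O(\nu)$ to the degree, and there are fewer than $\nu$ steps.

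For the second filter, use the trivial filter if $t=1$. Otherwise apply Lemma 2 with $t'=\lceil t/2\rceil$, $t''=\lfloor t/2\rfloor$ and $\ell=8(t+1)$. On both parts, use the filters given by induction and the families of Lemma 1 with $b=1$.

Now $q'+q''=O(\log 2k)$. As inner filter, take the first filter of this lemma with $b=1$. It has capacity at most $2k$, size $\tilde O(k)$ and degree $O(\log^2 2k)$. The new capacity is at most $4k=K$, so the induction continues. The size and degree satisfy

$$s(t)\le s(t')+s(t'')+\tilde O(kt),\qquad d(t)\le d(t')+d(t'')+O(t\log^2 2k).$$

The recursion has $O(\log 2t)$ levels, which gives the stated bounds. □

We now turn a filter into a penalty. Let $L=\lceil\log n\rceil$, and identify the indices $1,\dots,n$ with the first $n$ words of $\{0,1\}^L$.

**Lemma 4.** *Suppose that $\{0,1\}^L$ has a filter of capacity at most $K$, size $s$ and degree $d$. Suppose also that it has a decodable family $h_1,\dots,h_\ell$ of cost $c$, with $\ell$ odd. Then, for every $R\subseteq\{0,\dots,k\}$, the constraint $X\in R$ has an $x$-linear penalty with $m=O(s)+\tilde O(c)$ auxiliary variables and $n(d+\ell)+O(m)$ quadratic terms.*

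*Proof.* Introduce binary variables $w_{i,\alpha}$ for $1\le i\le\ell$ and $\alpha\in\{0,1\}^q$, and put

$$a_j(w)=\ell-2\sum_{i=1}^{\ell}w_{i,h_i(j)}.$$

This is an odd integer of absolute value at most $\ell$.

Consider the following circuit with inputs $(u,w)$. It runs the filter on $u$, and deletes from the list all words that are not indices. Call the resulting list $\Lambda$. It computes $a_j(w)$ for all $j\in\Lambda$, and then

$$S=\{j\in\Lambda:a_j(w)<0\},\qquad \beta=-\sum_{j\in S}a_j(w),$$

with $\beta$ written in binary. It accepts if the filter accepts and $|S|\in R$. Its size is $s+\tilde O(c)$.

Let $y$ contain one variable for each input and each gate. To a gate $z=z_1\wedge z_2$ assign the polynomial $z_1z_2-2z_1z-2z_2z+3z$ (Rosenberg 1975). To a gate $z=\neg z_1$ assign $(z+z_1-1)^2$. Let $\Psi(y)$ be the sum of these polynomials and of $1-z_{\rm accept}$. Then $\Psi$ takes nonnegative integer values, and it vanishes exactly on the correct accepting computations.

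Write $\beta(y)\ge0$ for the linear form that reads the output bits of $\beta$ as a number. With $M=n\ell+1$, define

$$g(x,y)=\sum_{j=1}^na_j(w)\,x_j+\beta(y)+M\sum_{j=1}^nx_j\sum_{p\in N(j)}(1-u_p)+M\,\Psi(y).\tag{3}$$

This polynomial is quadratic and $x$-linear, with the stated numbers of variables and terms.

The first sum in (3) is at least $-n\ell$. Hence $g\ge1$ unless both terms multiplied by $M$ vanish. If they vanish, then $y$ is a correct accepting computation, and every $j$ with $x_j=1$ passes $u$. By (F1), all such $j$ belong to $\Lambda$. Therefore

$$g(x,y)=\sum_{j\in S}|a_j(w)|(1-x_j)+\sum_{j\in\Lambda\setminus S}|a_j(w)|\,x_j.\tag{4}$$

This is a nonnegative integer, and it is zero only if $S$ is the support of $x$. In that case $X=|S|\in R$.

Conversely, let $X\in R$ and let $S_0$ be the support of $x$. Choose $u$ by (F2) for $S_0$, so that $S_0\subseteq\Lambda$. If $\Lambda$ is empty, any $w$ will do. Otherwise take the maps $D_i$ of Definition 3 for $A=\Lambda$, and set $w_{i,\alpha}=1$ exactly when $D_i(\alpha)\in S_0$.

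For each $j\in\Lambda$, we have $w_{i,h_i(j)}=x_j$ for more than $3\ell/4$ indices $i$. Thus $a_j(w)<0$ if and only if $x_j=1$, which means that $S=S_0$. The circuit accepts, and (4) gives $g(x,y)=0$. □

*Proof of Theorem 1.* In both cases, apply Lemma 4 with the family of Lemma 1, taking for $\ell$ the least odd integer that is at least $8(L+1)/b$.

For the first statement, take $b=1$ and the second filter of Lemma 3. Then $s$ and $c$ are $\tilde O(kL)$, and $d+\ell=(\log n)^{O(1)}$.

For the second statement, take $b=\lceil\varepsilon L/4\rceil$ and the first filter of Lemma 3. Then $\nu$, $d$ and $\ell$ are bounded in terms of $\varepsilon$, and $4^b=O(n^{\varepsilon/2})$. Hence $m\le kn^{\varepsilon/2}(\log n)^{O(1)}=O(kn^\varepsilon)$. □

## Lower bounds for penalties

An $x$-linear polynomial is affine in $x$ for each fixed $y$. We use this fact in two ways. The first gives a quantitative version of the obstruction found by Boros, Crama, and Rodríguez-Heck (2018, Lemma 2).

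**Lemma 5.** *Let $g$ be an $x$-linear quadratic polynomial with $m$ auxiliary variables, let $F(x)=\min_yg(x,y)$, and let $0<j<n$. Suppose that*

$$F(z)+F(z')>F(x)+F(x')$$

*whenever $x,x'$ have weight $j$ and $z,z'$ have weights $j+1,j-1$. Then $2^m\ge\binom nj$.*

*Proof.* Suppose that two distinct points $x,x'$ of weight $j$ have a common minimizer $y$. Choose $i$ with $x_i=0$ and $x_i'=1$, and let $z=x+e_i$ and $z'=x'-e_i$. Then

$$F(z)+F(z')\le g(z,y)+g(z',y)=g(x,y)+g(x',y)=F(x)+F(x'),$$

a contradiction. So the $\binom nj$ points of weight $j$ have distinct minimizers. □

The hypothesis holds for an $x$-linear penalty when $j\in R$ and one of $j\pm1$ is not in $R$. It also holds for an $x$-linear quadratization of any real-valued symmetric function $r(X)$ with $r(j-1)+r(j+1)>2r(j)$.

For the second argument, write $g=\sum_ja_j(y)x_j+\phi(y)$, with each $a_j$ affine, and let

$$V=\Big\{v\in\mathbb R^n:\ \sum_jv_ja_j(y)=0\ \text{ for all }y\Big\}.$$

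This space is defined by $m+1$ linear equations, so $\dim V\ge n-m-1$. Denote by $p^+(v)$ and $p^-(v)$ the numbers of positive and negative entries of $v$.

**Lemma 6.** *Let $g$ be an $x$-linear penalty for $X\in R$, and let $v\in V$. If $j\in R$ and $p^-(v)\le j\le n-p^+(v)$, then $R$ contains every integer from $j-p^-(v)$ to $j+p^+(v)$.*

*Proof.* Choose $x$ of weight $j$ with $x_i=0$ where $v_i>0$ and $x_i=1$ where $v_i<0$. Choose $y$ with $g(x,y)=0$. Since $g\ge0$, we have $a_i(y)\ge0$ when $x_i=0$, and $a_i(y)\le0$ when $x_i=1$.

Thus all the products $v_ia_i(y)$ are nonnegative. Their sum is zero, so $a_i(y)=0$ whenever $v_i\ne0$. Flipping any subset of these coordinates leaves $g(\cdot,y)$ equal to zero, and reaches all the stated weights. □

**Theorem 2.** *If $R\ne\{0,\dots,n\}$ contains $\lfloor n/2\rfloor$ or $\lceil n/2\rceil$, then every $x$-linear penalty for $X\in R$ has at least $n-2$ auxiliary variables.*

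*Proof.* Suppose that $m\le n-3$. Then $\dim V\ge2$, and $V\setminus\{0\}$ is connected. Its subsets defined by $p^+>n/2$ and by $p^->n/2$ are open and disjoint, and they are exchanged by $v\mapsto-v$. They therefore cannot cover it. So some nonzero $v\in V$ has $p^+,p^-\le\lfloor n/2\rfloor$. Changing its sign if necessary, assume that $p^+\ge1$.

Let $j_0\in R$ be a middle weight, and let $I$ be the maximal interval of $R$ that contains it. After complementing all the $x_i$ if necessary, which leaves $V$ unchanged, we may assume that $\tau=\max I<n$. Put $j=\min\{\tau,n-p^+\}$. Then $j\ge j_0\ge p^-$ and $j\in I$. By Lemma 6, $R$ contains all integers from $j$ to $j+p^+=\min\{\tau+p^+,n\}>\tau$. This contradicts the maximality of $I$. □

The next result concerns arbitrary penalties.

**Theorem 3.** *Let $k\le n/2$. Every penalty for $X=k$ or for $X\le k$ with $m\le2k-3$ auxiliary variables has at least $\frac{n^2}{2m+4}-\frac n2$ terms of the form $x_ix_j$.*

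*Proof.* Consider the graph on $\{1,\dots,n\}$ whose edges are these terms. Suppose that it has an independent set of size $s=m+3\le2k$. Set $k-\lfloor s/2\rfloor$ of the other original variables to one, and the rest to zero. This is possible because $\lceil s/2\rceil\le k\le n-k$.

We obtain an $x$-linear penalty on $s$ variables, for the constraint that their weight is equal to, or at most, $\lfloor s/2\rfloor$. Theorem 2 gives $m\ge s-2=m+1$, a contradiction.

Hence the independence number is at most $m+2$. By Turán's theorem, a graph with $n$ vertices and $E$ edges has independence number at least $n^2/(2E+n)$. The bound follows. □

Theorems 1 and 3 together locate, up to a polylogarithmic factor, the number of auxiliary variables at which nearly linear size becomes possible.

**Corollary 1.** *Fix $0<\delta<1$, let $n$ be large, and let $2\le k\le n^{1-\delta}$. Every penalty for $X=k$ or for $X\le k$ with at most $2k-3$ auxiliary variables has $\Omega(n^{1+\delta})$ quadratic terms. With $k(\log n)^{O(1)}$ auxiliary variables, $n(\log n)^{O(1)}$ terms suffice.*

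## x-linear quadratizations of the positive monomial and of exact k-out-of-n functions

Let $P_n=\prod_{j=1}^nx_j$, and let $f_k$ equal $1$ when $X=k$ and $0$ otherwise. These functions have quadratizations with logarithmically many auxiliary variables. In the $x$-linear setting, copying all the variables turns out to be essentially optimal.

**Theorem 4.** *For $n\ge2$ and $0\le k\le n$, we have $\lambda(P_n)=n-1$ and $n-2\le\lambda(f_k)\le n+2$.*

*Proof.* Consider

$$x_n+\sum_{i<n}y_i(x_i-x_n)+\sum_{i<i'<n}y_iy_{i'}.$$

If $x_n=0$, its minimum is $0$. If $x_n=1$ and $s$ of the $y_i$ equal one, it is at least $1-s+\binom s2\ge0$. In that case the value $0$ is attained when some $x_i=0$, and the minimum is $1$ when $X=n$. Hence $\lambda(P_n)\le n-1$.

If $m\le n-2$, then $V$ contains a vector with $p^+\ge1$. Lemma 6, with $R=\{0,\dots,n-1\}$ and $j=n-p^+$, gives $n\in R$. This contradiction shows that $\lambda(P_n)=n-1$.

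For $f_k$, take $M$ large and consider

$$\sum_{j=1}^ny_jx_j+z_2(k+1-X)+1-z_1-z_2+Mz_1z_2+M\Big(\sum_{j=1}^ny_j-(n-k+1)z_1-(n-k-1)z_2\Big)^2.$$

At a minimum, both terms multiplied by $M$ vanish. Let $Y$ be the support of $y$. There are three cases.

1. If $z=(0,0)$, then $Y$ is empty and the value is $1$.
2. If $z=(1,0)$, then $|Y|=n-k+1$ and the value is $\sum_{j\in Y}x_j$. It can be zero exactly when $X<k$.
3. If $z=(0,1)$, then $|Y|=n-k-1$ and the value is $\sum_{j\notin Y}(1-x_j)$. It can be zero exactly when $X>k$.

Hence $\lambda(f_k)\le n+2$.

The lower bound follows from Theorem 2 unless $n=2k$. In that case, suppose that $m\le n-3$. Then $V$ contains a nonzero vector with $v_1=0$. After a change of sign, we have $p^-\le p^+$, so $p^-\le k-1$ and $p^+\ge1$. Lemma 6 applies with $j=\min\{k-1,n-p^+\}$. Since $j<k\le j+p^+$, it shows that $f_k$ vanishes at weight $k$, a contradiction. □

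## A nearly tight bound for symmetric Boolean functions

To pass from penalties to exact quadratizations, we use the fact that taking a minimum costs only one variable in the $x$-linear setting.

**Lemma 7.** *For pseudo-Boolean functions $F_1$ and $F_2$, we have $\lambda(\min\{F_1,F_2\})\le\lambda(F_1)+\lambda(F_2)+1$.*

*Proof.* Let $g_1(x,y^1)$ and $g_2(x,y^2)$ be optimal $x$-linear quadratizations. Write $g_i=A_i(x)+B_i(x,y^i)$, where $A_i(x)=g_i(x,0)$ is affine. With $M\ge\max_i\max|B_i|$, consider

$$zA_1+(1-z)A_2+B_1+B_2+M(1-z)\sum_py^1_p+Mz\sum_py^2_p.$$

This polynomial is quadratic and $x$-linear. For $z=1$ it is optimal to set $y^2=0$, which leaves $g_1$. For $z=0$ it is optimal to set $y^1=0$, which leaves $g_2$. □

For example, (2) and Lemmas 5 and 7 show that the indicator function of $X\ge2$ has $\lambda$ equal to $\lceil\log n\rceil$ or $\lceil\log n\rceil+1$.

**Theorem 5.** *Let $n\ge2$, let $f:\{0,1\}^n\to\{0,1\}$ be symmetric and nonconstant, and let $H=\log|f^{-1}(0)|$. Then*

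$$H-\log(2H+2)\le\lambda(f)\le\tilde O(H+1).$$

*Proof.* Let $R$ be the set of weights at which $f$ vanishes, and let $k=\max_{j\in R}\min\{j,n-j\}$. Then

$$2^k\le\binom nk\le2^H\le2(k+1)\binom nk.\tag{5}$$

Every quadratization of $f$ is a penalty for $X\in R$.

If $k=\lfloor n/2\rfloor$, then Theorem 2 gives $\lambda(f)\ge n-2\ge H-2$. This is enough, because $H\ge1$ in this case.

If $k<\lfloor n/2\rfloor$, then $R$ contains $k$ or $n-k$, but contains neither $k+1$ nor $n-k-1$. Hence $\lambda(f)\ge\log\binom nk$, by Lemma 5 if $k\ge1$ and trivially if $k=0$. By (5), $\log\binom nk\ge H-\log(2k+2)\ge H-\log(2H+2)$.

For the upper bound, first let $k\ge1$. By Theorem 1, there are $x$-linear penalties with $\tilde O(k\log n)$ auxiliary variables for the two constraints

$$X\in R\cap[0,k]\qquad\text{and}\qquad X\in R\cap[n-k,n].$$

The second is obtained by complementing the $x_j$. Let $F_1$ and $F_2$ be their minima over the auxiliary variables. Then $f=\min\{1,F_1,F_2\}$, and Lemma 7 gives $\lambda(f)=\tilde O(k\log n)$. By (5), $H\ge k$ and $H\ge k\log(n/k)$. Therefore $k\log n\le H+H\log H$, and $\lambda(f)=\tilde O(H)$.

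If $k=0$, then $f$ is the minimum of the constant $1$ and one or both of the affine functions $X$ and $n-X$. Hence $\lambda(f)\le2$. □

**Remark 2.** The lower bound uses only the zero set of $f$. It therefore holds for every nonconstant real-valued symmetric function, with $2^H$ equal to the number of its minimizers.

## Conclusion

For nonconstant symmetric Boolean functions, the number of auxiliary variables in an optimal $x$-linear quadratization is nearly linear in the logarithm of the number of zeros. In particular, a function and its complement can behave very differently. The function $f_k$ always needs $n\pm2$ variables, while $1-f_k$ needs only $\tilde O(k\log n)$ for $1\le k\le n/2$. The same methods show that, for $k\le n^{1-\delta}$, a penalty for $X=k$ or $X\le k$ with nearly linearly many quadratic terms needs $k$ auxiliary variables, up to a polylogarithmic factor in $n$.

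We have not removed the polylogarithmic factor from Theorem 5, and it remains open whether $\lambda(f)=O(H+1)$. A matching upper bound for real-valued symmetric functions would need other parameters, since a function with a unique minimizer can still satisfy the hypothesis of Lemma 5 at a middle weight. Finally, it would be useful to find explicit versions of penalty (3) that are small enough to test computationally.
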